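# One Spare Extremum Suffices: A Sharp Threshold for Recovering Principal Component Scores from Warped Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Registration to principal components warps a sample of curves into a model with $p$ components. Curves with $k$ interior extrema can always be fitted with $p=k+2$. We show that this is exactly where the fitted scores stop being identifiable. Let the curves have $k\ge1$ nondegenerate extrema, let their scores fill a connected open set, however small, and let the warping functions be arbitrary. If $p\le k+1$, then for almost every smooth model, any smooth model with at most $p$ components that registers the curves uniquely and stably has the same scores, up to one affine map. If $p\ge k+2$ this fails.

For $p\ge3$ we also treat finite samples. Under rank and density conditions and bounds on $m\ge8$ derivatives, any uniformly stable fit to $n$ curves with maximal residual $\varepsilon_n\to0$ recovers the scores in the interior of their range with root-mean-square error $O(\varepsilon_n+(\log n/n)^m)$. The exponent $m$ is sharp. For almost every polynomial model of degree at least $8p$, with $d$ parameters, $d+1$ curves having at least $p-1$ extrema almost surely determine the model and all their warping functions among polynomial models of that size.

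## 1 Introduction to the identification problem

Consider curves $x_1,\dots,x_n$ on $[0,1]$ that share a sequence of $k$ peaks and valleys, whose heights and timings vary. Kneip and Ramsay (2008) proposed to separate these two kinds of variation by finding warping functions $h_i$ such that

$$x_i[h_i(t)]=\nu(t)+\sum_{l=1}^p\theta_{il}\,\xi_l(t). \tag{1}$$

The mean $\nu$, the components $\xi_l$ and the scores $\theta_i$ are all fitted to the data. Their Proposition 1 shows that an exact fit exists with $p\le k+2$, and they call for criteria by which one registration might be preferred to another.

The scores are what a later regression, classification or test will use, so we need to know whether they belong to the data or to the fitting procedure. An affine ambiguity is unavoidable, because the basis in (1) can be changed. The concern is that another choice of warping functions might distort the scores nonlinearly and fit equally well.

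Earlier work gives reason for this concern. Chakraborty and Panaretos (2021) prove identifiability when the registered curves are multiples of a single function. They also give counterexamples, in which a process of rank one is re-expressed with higher rank or the curves are monotone. Wagner and Kneip (2019) develop registration to low-dimensional spaces and discuss its non-uniqueness. The problem is commonly treated as ill-posed and resolved by penalties or by restricting the warping functions (Marron et al., 2015; Bauer et al., 2021). We know of no published result that identifies the scores in (1) for general $p$ without such restrictions.

We show that the answer is decided by a count. Including its two end values, each curve has $k+2$ heights that warping cannot change. For almost every model, the scores are identified precisely when there are more heights than components. One spare height is enough. The warping functions may depend on the scores, the score distribution need not belong to any parametric family, and each extremum may move over only a short interval.

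Section 2 sets out the definitions and Section 3 states the threshold. Section 4 shows that recovery is stable and that its rate does not deteriorate with $p$. Section 5 finds, to within one, the number of curves with one spare height needed for exact recovery of a polynomial model. All proofs are in Appendix A.

## 2 Models and their heights

### 2.1 Warping functions and heights

A *warping function* is any increasing homeomorphism of $[0,1]$. A curve $x$ can be *registered* to $y$ if $x\circ h=y$ for some warping function $h$.

Suppose a continuous curve consists of finitely many strictly monotone pieces. Its *heights* are its values at $0$, at its successive interior extrema, and at $1$. Two such curves can be registered to each other exactly when they have the same heights. The warping function is then unique, as one sees by inverting each monotone piece.

A *model* consists of $\nu$ and $\xi=(\xi_1,\dots,\xi_p)$, all in $C^7[0,1]$. Its curves are $y_\theta=\nu+\theta\cdot\xi$. We write $D$ for differentiation in time and $\nabla$ for differentiation in the scores, and we identify vectors with linear forms.

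The model *has $k$ features* on a set of scores if, for each $\theta$ in the set, $Dy_\theta$ has exactly $k$ zeros in $[0,1]$, all simple and interior. Call them $t_1(\theta)<\dots<t_k(\theta)$, and put $t_0=0$ and $t_{k+1}=1$. The *height map* $v$ has coordinates $v_j(\theta)=y_\theta(t_j(\theta))$. The two end heights are affine in $\theta$. For the others, with $a_j=D\xi(t_j)$, the implicit function theorem gives

$$\nabla v_j=\xi(t_j),\qquad \nabla t_j=-\frac{a_j}{D^2y_\theta(t_j)},\qquad \nabla^2v_j=-\frac{a_j^2}{D^2y_\theta(t_j)}. \tag{2}$$

Thus $v$ is $C^7$, and each height has a Hessian of rank at most one. When $a_j\neq0$, the level sets of $t_j$ are pieces of the hyperplanes $\{\theta:Dy_\theta(\tau)=0\}$.

### 2.2 Regular models

A model is *regular* on a compact set of scores if it has $k$ features there and its height map is injective there, with injective derivative. This says that, once the model is given, each curve is registered to it uniquely and stably. It says nothing about whether a different model fits the same curves.

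For a second model $(\tilde\nu,\eta)$ we write $z_\phi=\tilde\nu+\phi\cdot\eta$ for the curves, $s_j(\phi)$ for the feature times and $w$ for the height map.

### 2.3 Almost every model

Let $\mathcal P_r$ be the polynomials of degree at most $r$. A statement holds for *almost every model* if, for every model $(\nu,\xi^0)$ and every $r\ge8p$, it holds for $(\nu,\xi^0+\pi)$ for Lebesgue almost all $\pi\in\mathcal P_r^p$. This is a form of prevalence (Hunt, Sauer and Yorke, 1992). The mean is not perturbed, so linear models, with $\nu=0$, are covered.

## 3 The threshold for identifiability

**Theorem 1:** Let $k,p\ge1$. The following holds for almost every model with $p$ components. Let $U\subset\mathbb R^p$ be a bounded connected open set such that the model has $k$ features on $\bar U$. Let $\theta$ be a random vector in $U$ with support $\bar U$, and let $x=y_\theta\circ h^{-1}$ for any random warping function $h$.

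a) Let $p\le k+1$. Suppose that a second model with $q\le p$ components is regular on a compact set $\tilde\Theta$, and that $x$ can almost surely be registered to some $z_\phi$ with $\phi\in\tilde\Theta$. Then $q=p$, and $\phi=T\theta$ almost surely for a nonrandom invertible affine map $T$. When the second model is re-expressed so that $T$ is the identity,

$$(\tilde\nu,\eta)(s_j(\theta))=(\nu,\xi)(t_j(\theta))\qquad\text{for all }\theta\in U,\ 0\le j\le k+1. \tag{3}$$

b) Let $p\ge k+2$. Then a second model as in a) exists with $q=k+2$. If $p=k+2$, its scores are not an invertible affine function of $\theta$.

Part a) identifies the number of components, the scores, and the mean and components wherever an extremum can occur. More cannot be expected in general. On a closed interior interval containing no extremum of any $y_\theta$, $\theta\in\bar U$, we may make any small smooth change to $(\nu,\xi)$ without changing a height.

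The idea behind a) is geometric. The data reveal the surface $v(U)\subset\mathbb R^{k+2}$, but no coordinates on it. By (2), scores are coordinates in which the end heights are affine and all other heights have Hessians of rank at most one. When $p=k+1$ the surface is a hypersurface, and each such coordinate system writes its second fundamental form as a signed sum of $k$ squares. These decompositions form an orthogonal group's worth of candidates, so curvature alone cannot select one. We show that derivatives up to order seven do, whatever the value of $p$.

Counting derivatives in this way is a classical device of web geometry; see Pereira and Pirio (2015). A related reconstruction from critical values is studied by Ferrà, Casacuberta and Pujol (2022). There the projection directions, which correspond to our scores, are known.

## 4 Accuracy of registration to principal components

Fix an integer $m\ge8$ and a closed ball $\Theta\subset\mathbb R^p$. Let $\mathcal M(M)$ be the class of models with $p$ components, with $C^m$ norms at most $M$ and $k$ features on $\Theta$, such that for all $\phi,\phi^*\in\Theta$ and all $t$,

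$$|Dz_\phi(t)|+|D^2z_\phi(t)|\ge\frac1M,\qquad |Dz_\phi(0)|,\,|Dz_\phi(1)|\ge\frac1M,\qquad |w(\phi)-w(\phi^*)|\ge\frac{|\phi-\phi^*|}{M}.$$

Every $C^m$ model that is regular on $\Theta$ belongs to such a class.

Suppose the true model lies in $\mathcal M(M)$. An *$\varepsilon$-fit* consists of a model in $\mathcal M(2M)$, scores $\phi_i\in\Theta$ and warping functions $g_i$ with

$$\max_{i\le n}\,\sup_t|x_i[g_i(t)]-z_{\phi_i}(t)|\le\varepsilon .$$

For a compact set $K$, its score error is

$$L_n=\min_{T\text{ affine}}\Big(\frac1n\sum_{i:\,\theta_i\in K}|\phi_i-T\theta_i|^2\Big)^{1/2}.$$

For exact fits, $|\phi_i-\phi_l|$ and $|\theta_i-\theta_l|$ are comparable by the definition of the class. So $L_n$ cannot be made small by collapsing the fitted scores.

We need two rank conditions on a choice of $p-1$ of the interior extrema of $y_\theta$:

- **(G1)** Among the $p+1$ values of $\xi$ at these times and at $0$ and $1$, any $p$ are linearly independent.
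- **(G2)** The $p-1$ values of $D\xi$ at these times are linearly independent.

**Theorem 2:** Let $3\le p\le k+1$. The following holds for almost every model, whenever it lies in $\mathcal M(M)$. Let $x_i=y_{\theta_i}\circ h_i^{-1}$ with arbitrary $h_i$. Let the $\theta_i\in\Theta$ be independent, with a common density that is bounded above and away from zero on a connected open set $U\subset\Theta$. Assume that at each $\theta\in U$ some choice of extrema satisfies (G1) and (G2). Let $K\subset U$ be compact with nonempty interior.

a) With probability one, every sequence of $\varepsilon_n$-fits with $\varepsilon_n\to0$ satisfies

$$L_n=O\big(\varepsilon_n+(\log n/n)^m\big).$$

b) For each $\alpha>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\alpha$ some $0$-fit has $L_n\ge c\,n^{-m}$.

By Lemma 1 below, for almost every model the rank conditions hold on a ball around almost every score whose curve has at least $p-1$ nondegenerate extrema.

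The rate is that of interpolating a function of one variable, although the data lie on a surface of dimension $p$. The term $\varepsilon_n$ covers imperfect data. If smoothing errors or neglected components move each curve by at most $\varepsilon_n/2$, then a fit to the perturbed curves with residual at most $\varepsilon_n/2$ exists, and every such fit is an $\varepsilon_n$-fit. When $\varepsilon_n=o(n^{-1/2})$, the score error is of smaller order than ordinary sampling error.

## 5 Exact recovery from finitely many curves

In computations the mean and components are expanded in a finite basis. For a polynomial basis, finitely many curves remove all ambiguity. A model is now a $p$-dimensional affine subspace of $\mathcal P_r$. These subspaces form a manifold of dimension

$$d=(p+1)(r+1-p).$$

**Theorem 3:** Let $p\ge3$ and $r\ge8p$. For Lebesgue almost all $(\nu,\xi)\in\mathcal P_r^{p+1}$ and almost all $(\theta_1,\dots,\theta_n)$, the following holds for $x_i=y_{\theta_i}\circ h_i^{-1}$ with arbitrary $h_i$.

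a) Suppose that $n\ge d+1$ and each curve has at least $p-1$ interior extrema. Then $\nu+\operatorname{span}\xi$ is the only affine subspace of $\mathcal P_r$ of dimension at most $p$ into which all the curves can be registered. The registered curves must be the $y_{\theta_i}$, and the warping functions must be the $h_i$.

b) Suppose that $n\le d-1$ and each curve has exactly $p-1$ interior extrema. Then the curves can be registered into uncountably many such subspaces.

No regularity is required of the competing models here, and in a) the number of extrema may differ between curves.

## 6 Discussion and Conclusions

The bound of Kneip and Ramsay is also the boundary of identifiability. With $k+2$ components any sample with $k$ features can be fitted, and the scores depend on the model chosen. With fewer components an exact fit is a real constraint, and for almost every model it determines the scores. This supplies a criterion for choosing between registrations: prefer a regular fit with the fewest components, and check that their number is at most $k+1$.

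The results have limits. They concern almost every model, and give no verdict on a particular one, such as a model whose end values are fixed. The constants in Theorem 2 depend on the model, and a logarithmic factor separates its two bounds. Theorem 3 leaves open the case $n=d$, and fewer curves may suffice when each has several spare heights. Finally, the theorems apply to every sufficiently good fit, but we have not shown that a particular algorithm finds one.

## 7 Appendix A

We use standard facts about semialgebraic sets (Bochnak, Coste and Roy, 1998). Projections preserve semialgebraicity, and semialgebraic maps do not increase dimension. The dimension of a family is at most that of its base plus that of its largest fibre. A set with empty interior has lower dimension and is null. Semialgebraic selections exist, and semialgebraic functions are analytic on a dense open subset of any open domain.

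### 7.1 General position

In Sections 7.1 and 7.2 we take $p\ge3$. A *configuration* is a score $\theta$ together with $p-1$ nondegenerate interior critical points of $y_\theta$. We relabel these $t_1,\dots,t_{p-1}$ and put $t_0=0$, $t_p=1$. They continue uniquely to nearby scores and define heights $v_0,\dots,v_p$. Under (G1), signed minors give a relation

$$\sum_{j=0}^pc_j\,\xi(t_j)=0,\qquad\text{with every }c_j\ne0. \tag{4}$$

Translate the score of the configuration to $0$. A *formal rival* consists of a polynomial map $\Phi(\theta)=\theta+O(|\theta|^2)$ and polynomials $w_0,\dots,w_p$, all of degree at most seven, such that:

- $w_0$ and $w_p$ are affine;
- $v_j=w_j\circ\Phi+o(|\theta|^7)$ for each $j$;
- all $2\times2$ minors of each $\nabla^2w_j$ are $o(|\theta|^5)$.

Put $A_j=\nabla^2v_j(0)$ and $B_j=\nabla^2w_j(0)$. The chain rule and (4) give

$$\sum_{j=1}^{p-1}c_jA_j=\sum_{j=1}^{p-1}c_jB_j. \tag{5}$$

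Under (G2) the left side has rank $p-1$. Hence $B_j=\pm b_j^2$, where $b_1,\dots,b_{p-1}$ form a basis of the span of the $a_j$.

We impose three further conditions on a configuration.

- **(G3)** No $a_j$ lies in the span of $p-1$ of the vectors $\xi(t_i)$.
- **(G4)** For every formal rival, each $a_j$ is proportional to some $b_i$.
- **(G5)** There are vectors $u_1,\dots,u_{p-1}$, with $a_i\cdot u_j$ equal to $1$ for $i=j$ and $0$ otherwise, that have the following property. For all $j\ne l$, the six quadratic monomials in $(Dy_\theta,\ u_j\cdot D\xi,\ u_l\cdot D\xi)$ have linearly independent Taylor polynomials of degree six at $t_j$.

**Lemma 1:** For almost every model and almost every $\theta$, all configurations at $\theta$ satisfy (G1)–(G5).

**Proof:** The conditions are semialgebraic in the derivatives of $y_\theta$ and $\xi$ up to order seven. The set of $(\pi,\theta)$ at which they fail is therefore a projection of a Borel set, and is measurable. By Fubini's theorem it suffices to fix $\theta\neq0$ and prove the claim for almost every $\pi$.

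Choose linear coordinates in which $\xi=(\psi,\zeta)$, where $\psi=\theta\cdot\xi$ and $\zeta$ has $p-1$ components. Condition on $\psi$. This fixes $y=y_\theta$ and its countably many configurations, and we consider one of them. Adding a constant to $\psi$ moves no critical point, so we may assume $\psi(t_j)\ne0$ for all $j$.

Consider the values of $\zeta$ at the endpoints, together with its derivatives of orders $0,\dots,7$ at $t_1,\dots,t_{p-1}$. By Hermite interpolation these are a surjective affine function of the remaining coefficients of $\pi$. We may therefore treat them as free variables.

*Conditions (G1)–(G3).* Conditions (G1) and (G3) ask that certain determinants be nonzero. Each has one fixed nonzero column and $p-1$ free columns, so is nonzero almost everywhere. Condition (G2) holds when the free square matrix $(D\zeta(t_j))_j$ is invertible.

*Condition (G5).* Fix that invertible matrix, and take the $u_j$ in the $\zeta$ coordinates. The higher derivatives remain free. They can be chosen so that $u_j\cdot D\xi$ and $u_l\cdot D\xi$ have Taylor polynomials $1$ and $(t-t_j)^3$ at $t_j$. Since $Dy$ has a simple zero, the six monomials then vanish to the distinct orders $0,1,2,3,4,6$. Thus failure of (G5) is confined to a proper algebraic subset.

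*Condition (G4).* Fix the derivatives of $\zeta$ up to order five, subject to (G1) and (G2), and translate $\theta$ to $0$. This fixes the Taylor polynomials of the $v_j$ through degree six. By (2), changing $D^6\xi(t_j)$ by a vector $e_j$ changes $v_j$ by

$$\frac{(a_j\cdot\theta)^6\,(e_j\cdot\theta)}{6!\,[D^2y(t_j)]^6}+o(|\theta|^7). \tag{6}$$

The seventh derivatives of $\zeta$ have no effect to this order.

Given the Hessians $B=(B_j)$ of a formal rival, let $S$ be the set of $j$ for which $a_j$ is proportional to no $b_i$. We claim that **$B$ determines $D^6\zeta(t_j)$ for every $j\in S$**.

Take two choices of the sixth derivatives, each admitting a formal rival with Hessians $B$. The rivals agree through degree two, since the $\xi(t_j)$ span $\mathbb R^p$. Suppose they agree through degree $l-1$, where $3\le l\le7$.

Use coordinates whose first member is $b_j$, and write $H=\nabla^2w_j$. For $\alpha,\beta\ge2$ we have $H_{11}H_{\alpha\beta}=H_{1\alpha}H_{1\beta}$ through degree five. At the origin only $H_{11}$ is nonzero. Hence the part of $H_{\alpha\beta}$ of degree $l-2$ is determined by parts of $H$ of lower degree. The difference between the two degree-$l$ parts of $w_j$ is therefore annihilated by all $\partial_\alpha\partial_\beta$, and so equals $b_j^{l-1}\lambda_j$ for a linear form $\lambda_j$.

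Now subtract the two equations $v_j=w_j\circ\Phi$ in degree $l$, and sum with weights $c_j$. The difference between the maps $\Phi$ drops out by (4).

For $l\le6$ we obtain $\sum_jc_jb_j^{l-1}\lambda_j=0$. In coordinates that include all the $b_j$, different summands have no monomial in common. So every $\lambda_j$ is zero, and then the degree-$l$ parts of $\Phi$ agree as well.

For $l=7$ we obtain from (6), with nonzero constants $\kappa_j$,

$$\sum_j\kappa_j\,a_j^6\,e_j=\sum_jc_j\,b_j^6\,\lambda_j. \tag{7}$$

Let $j\in S$. Choose a vector $u$ on which $a_j$ equals $1$ and the other $a_i$ vanish. The expansion of $a_j$ in the basis $(b_i)$ has at least two nonzero coefficients. Rescaling vectors dual to these two $b_i$, we get $u'$ and $u''$ with $a_j(u')=a_j(u'')=1$, such that every $b_i$ vanishes on at least one of them.

The operator $(\partial_u\partial_{u'}\partial_{u''})^2$ annihilates every term of (7) except the one containing $a_j^6e_j$. It maps $a_j^6e_j$ to

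$$6!\,\big\{e_j+2\,[e_j(u)+e_j(u')+e_j(u'')]\,a_j\big\}.$$

This must vanish. So $e_j=\gamma a_j$ for a scalar $\gamma$, and then $7\gamma=0$. The claim follows.

It remains to count the possible $B$ for a given nonempty $S$. Write $c_jA_j=\pm\hat a_j^2$ and $c_jB_j=\pm\hat b_j^2$, and let $\hat b=R\hat a$. Equation (5) is equivalent to $RER^{\mathsf T}=\tilde E$ for diagonal sign matrices $E$ and $\tilde E$.

For each $j\notin S$, one row of $R$ is a multiple of the $j$th coordinate vector. The multiple must be $\pm1$, and all other rows must vanish in column $j$. The remaining block lies in one of finitely many cosets of an orthogonal group of size $|S|$, possibly indefinite. So the possible $B$ form a set of dimension at most $|S|(|S|-1)/2$.

By the claim, $(D^6\zeta(t_j))_{j\in S}$ is a semialgebraic function of $B$. It takes values in a space of the larger dimension $|S|(p-1)$, so its image is null. There are finitely many $S$, and (G4) follows. ∎

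### 7.2 Two rigidity lemmas

In both lemmas the model satisfies the conclusion of Lemma 1, and $O$ is an open set of scores carrying a continuously varying configuration.

**Lemma 2:** Let $\Phi:O\to\mathbb R^p$ be a $C^7$ local diffeomorphism with $v_j=w_j\circ\Phi$ for $0\le j\le p$. Suppose the $w_j$ are $C^7$ with Hessians of rank at most one, and $w_0,w_p$ are affine. Then $\nabla^2\Phi=0$.

**Proof:** By continuity it suffices to consider a point satisfying (G1)–(G3). Near it, let $J$ be the Jacobian of $\Phi$, and put

$$A_j=\nabla^2v_j,\qquad B_j=J^{\mathsf T}(\nabla^2w_j)J,\qquad \Gamma(e)=e\cdot J^{-1}\nabla^2\Phi.$$

The chain rule gives

$$\Gamma(\xi(t_j))=A_j-B_j, \tag{8}$$

so (5) holds throughout a neighbourhood.

At each point, an affine normalization of $\Phi$ and Taylor expansion produce a formal rival. By (G4) the directions of the $b_i$ are a permutation of those of the $a_j$ almost everywhere. By continuity this holds throughout a smaller neighbourhood, with a fixed permutation $\sigma$. Since the $a_j^2$ are linearly independent, (5) gives

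$$c_{\sigma(j)}B_{\sigma(j)}=c_jA_j. \tag{9}$$

We next show that

$$\Gamma(a_j)(u,u)=0\qquad\text{whenever }a_j\cdot u=0. \tag{10}$$

Along the line $\theta+\lambda u$, both $t_j$ and $a_j$ are constant. Put $w=w_{\sigma(j)}$ and $\gamma(\lambda)=\Phi(\theta+\lambda u)$. By (9), $\nabla^2w(\gamma)\dot\gamma=0$, and differentiation gives

$$\nabla^3w(\dot\gamma,\dot\gamma,\cdot)+\nabla^2w\,\ddot\gamma=0.$$

A symmetric matrix function $H$ of rank one satisfies $H(f,f)H(g,g)=H(f,g)^2$ for all fixed vectors $f,g$. Differentiating at a point where $Hf=0$ and $H(g,g)\ne0$ shows that $(\nabla H)(f,f)=0$ there. So the first term above vanishes, and $\nabla^2w\,\ddot\gamma=0$. This means $a_j\cdot J^{-1}\ddot\gamma=0$, which is (10).

Suppose that $\sigma(l)\neq l$ for some $l$. Choose $j\ne l$ in $\{1,\dots,p-1\}$ and write $a_j=\sum_{i=0}^p\mu_ic_i\xi(t_i)$. By (8) and (9),

$$\Gamma(a_j)=\sum_{i=1}^{p-1}(\mu_i-\mu_{\sigma(i)})\,c_iA_i .$$

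Apply (10) to a vector annihilated by every $a_i$ except $a_l$. This gives $\mu_l=\mu_{\sigma(l)}$. Subtracting $\mu_l$ times (4) then expresses $a_j$ through only $p-1$ of the $\xi(t_i)$, contrary to (G3).

Hence $\sigma$ is the identity and $A_j=B_j$ for all $j$. By (8), $\Gamma$ vanishes on a spanning set, so $\nabla^2\Phi=0$. ∎

From now on, $\bar\theta=(1,\theta)$ and $\Xi=(\nu,\xi)$, so that $y_\theta=\bar\theta\cdot\Xi$.

**Lemma 3:** Let $Z:O\to\mathbb R^p$ be $C^2$. Suppose that there are $\mathbb R^{p+1}$-valued functions $\delta_j$ with

$$\xi(t_j(\theta))\cdot Z(\theta)+\bar\theta\cdot\delta_j(t_j(\theta))=0,\qquad 0\le j\le p. \tag{11}$$

Then $\nabla^2Z=0$.

**Proof:** It suffices to consider a point $\theta$ satisfying (G1), (G2) and (G5). By (11), the quadratic form $\xi(t_j)\cdot\nabla^2Z$ is zero for $j=0,p$. For the other $j$ it vanishes on $\ker a_j$, so equals $a_j\lambda_j$ for a linear form $\lambda_j$. By (4), $\sum c_ja_j\lambda_j=0$. Comparing coefficients shows that $\lambda_j$ is a combination of the $a_l$ with $l\ne j$. It is therefore enough to prove $\nabla^2Z(u_j,u_l)=0$ for $j\neq l$.

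Work near $\theta$ in the plane of points $\theta+\omega_1u_j+\omega_2u_l$. There the times $t_i$ with $i\ne j,l$ are constant, so the $p-1$ functions $\xi(t_i)\cdot Z$ are affine. Hence $Z$ is an affine map plus $f(\omega)e$, where $e$ spans the common kernel of these $\xi(t_i)$. By (G1), neither $\xi(t_j)$ nor $\xi(t_l)$ annihilates $e$. So (11) makes $f$ affine along each level line of $t_j$ and of $t_l$.

We finish with the classical argument for doubly ruled surfaces. Put

$$\beta(\tau)=(Dy_\theta(\tau),\ u_j\cdot D\xi(\tau),\ u_l\cdot D\xi(\tau)).$$

The level line for time $\tau$ is $\beta(\tau)\cdot(1,\omega)=0$, and on it $f=\rho(\tau)\cdot(1,\omega)$ for some vector $\rho(\tau)$.

By (G5) at $t_l$, we can choose $\tau_1,\tau_2,\tau_3$ near $t_l$ such that the $\beta_i=\beta(\tau_i)$ form a basis of $\mathbb R^3$. Put $\rho_i=\rho(\tau_i)$. For $\tau$ near $t_j$, the line for $\tau$ meets each of these three lines, so

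$$\det(\rho(\tau)-\rho_i,\ \beta(\tau),\ \beta_i)=0,\qquad i=1,2,3.$$

Write $\beta(\tau)=\sum\mu_i(\tau)\beta_i$ and sum these equations with weights $\mu_i$. The vector $\rho(\tau)$ drops out, leaving

$$\sum_{i<i'}\mu_i(\tau)\mu_{i'}(\tau)\det(\rho_i-\rho_{i'},\beta_{i'},\beta_i)=0 .$$

By (G5) at $t_j$, all three determinants vanish. In the basis $(\beta_i)$, this says that the two vectors $\rho_{i'}$ with $i'\ne i$ have the same $i$th coordinate. So there is $\rho^*$ with $\rho_i-\rho^*\in\mathbb R\beta_i$ for each $i$.

The function $f-\rho^*\cdot(1,\omega)$ thus vanishes on the three lines. It is affine on each nearby level line of $t_j$, and vanishes at three distinct points of it. Hence it vanishes near $\omega=0$, and $Z$ is affine on the plane. ∎

### 7.3 Proof of Theorem 1

*Part a).* Warping preserves heights, so $v(\theta)=w(\phi)$ almost surely. Since $w(\tilde\Theta)$ is compact and $\theta$ has support $\bar U$, we get $v(U)\subset w(\tilde\Theta)$. Only this inclusion is used in what follows.

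By regularity, $w$ embeds a neighbourhood of $\tilde\Theta$. So $\Phi=w^{-1}\circ v$ is $C^7$ on $U$, and $\phi=\Phi(\theta)$.

Let $p\ge3$. At almost every $\theta$, (G1) and (2) show that $v$ has rank $p$. Hence $q=p$ and $\Phi$ is a local diffeomorphism near such a point. By (2) applied to the second model, Lemma 2 applies there. So $\nabla^2\Phi=0$ on a dense subset of $U$, and $\Phi$ is an invertible affine map because $U$ is connected.

Let $p\le2$. For almost every model $\xi(0)$ and $\xi(1)$ span $\mathbb R^p$. Equality of the end heights then expresses $\theta$ as an affine function of $\Phi(\theta)$, and the same conclusion follows.

Finally, once $v=w$ on $U$, comparison of gradients and then of values gives (3).

*Part b).* We use the existence and uniqueness of polynomials with prescribed extreme values (Davis, 1957), and include a short proof.

Let $G\subset\mathcal P_{k+1}$ consist of the polynomials with $k$ simple interior critical points that start in the same direction as our curves. It is connected, being parametrized by these points, a leading coefficient of fixed sign, and a constant. Its height map $w$ takes values in the open convex cone of strictly alternating height vectors starting in that direction.

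By (2), the Jacobian of $w$ is a Vandermonde matrix, so $w$ is a local diffeomorphism. It is also proper. Bounded heights bound the polynomial, and if the limiting heights alternate strictly, the limiting feature times are distinct. So $w$ is a covering of a convex set by a connected set, and hence a diffeomorphism.

The model $\mathcal P_{k+1}$ is therefore regular on $\tilde\Theta=w^{-1}(v(\bar U))$ and registers every curve.

Suppose $p=k+2$ and $\phi=T\theta$ with $T$ invertible and affine. Then (3) holds. Since $\mathcal P_{k+1}$ contains the constants, some vector $e$ satisfies $e\cdot\xi(t_1(\theta))=1$ on $U$.

For almost every model $D\xi$ never vanishes, because a smooth curve is null in $\mathbb R^p$ and the linear coefficients of $\pi$ translate it. By (2), $t_1(U)$ then contains an interval. But for almost every model no nontrivial $e\cdot\xi$ is constant on an interval, as one sees by testing $p+1$ points in each rational interval. This is a contradiction. ∎

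### 7.4 Proof of Theorem 2

Constants $c$ and $C$ may change from line to line.

**Step 1: Boxes.** Near any point of $U$ choose a configuration satisfying (G1) and (G2), labelled as in Section 7.1. By (2), the times $t_1,\dots,t_{p-1}$ and one linear function of $\theta$ are local coordinates.

Take a closed coordinate box $Q$ around the point, with $t_j$ ranging over an interval $I_j$. Choose it so small that, on a slightly larger box within $U$, (G1) and (G2) hold and $u_j\cdot D\xi(t_j)\ne0$ for some fixed vectors $u_j$. Finitely many such boxes cover $K$ and have interiors with connected union. Until Step 5 we work with one of them.

Let $P$ and $P_n$ denote integration over $Q$ with respect to the true and the empirical score distribution.

**Step 2: The linearized problem.** Let $E_j\subset\mathbb R^{p+1}$ be the hyperplane orthogonal to $(0,u_j)$. Let $\mathcal E$ be the Hilbert space of lists $\delta=(\delta_0,\dots,\delta_p)$, where $\delta_0,\delta_p\in\mathbb R^{p+1}$ and $\delta_j\in L^2(I_j;E_j)$ otherwise. Define

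$$F\delta(\theta)=\sum_{j=0}^pc_j(\theta)\,\bar\theta\cdot\delta_j(t_j(\theta)),$$

and let $Z\delta$ be the solution of the equations (11) with $j<p$. We claim that

$$\|\delta\|\le C\Big\{[P(F\delta)^2]^{1/2}+\big|P[\bar\theta\,(Z\delta)^{\mathsf T}]\big|\Big\}. \tag{12}$$

Compute $F^*F$ using Lebesgue measure in the box coordinates, which is comparable to $P$. For $1\le j<p$, its diagonal block is multiplication by a matrix $G_j(\tau)$. This matrix is the integral of $c_j^2\bar\theta\bar\theta^{\mathsf T}$ over the level set $t_j=\tau$, restricted as a quadratic form to $E_j$.

That level set is a piece of the hyperplane $\bar\theta\cdot D\Xi(\tau)=0$ with nonempty relative interior. A vector annihilated by all its $\bar\theta$ is thus a multiple of $D\Xi(\tau)$, which is not in $E_j$. So $G_j$ is positive definite, uniformly in $\tau$.

All other blocks have finite rank or are integral operators, with $C^2$ coefficients and kernels. Hence $F^*F$ is Fredholm, and $F$ has closed range and a finite-dimensional kernel. Solving $F^*F\delta=0$ for the diagonal terms shows that elements of this kernel are $C^2$.

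If $F\delta=0$, then (4) shows that $Z\delta$ satisfies (11) also for $j=p$. By Lemma 3 it is affine. If the last term of (12) vanishes too, then $Z\delta=0$. So $\bar\theta\cdot\delta_j(t_j)=0$ on $Q$ for each $j$, and $\delta=0$. Together with the closed range, this proves (12).

**Step 3: Sampling.** This step follows the method of Cohen, Davenport and Leviatan (2013). We use the matrix Bernstein inequality (Tropp, 2012). It states that independent centred symmetric $N\times N$ matrices $Y_i$ with $\|Y_i\|\le R$ and $\|\sum \mathrm EY_i^2\|\le V$ satisfy

$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2N\exp\{-t^2/(2V+2Rt/3)\}.$$

Put $\Delta=\kappa\log n/n$, and divide each $I_j$ into equal cells of length between $\Delta$ and $2\Delta$. Let $\mathcal E_\Delta\subset\mathcal E$ consist of the lists that are polynomial of degree less than $m$ on each cell.

Let the vector $X(\theta)$ contain the constant $1$ and, for each $1\le j<p$, the values at $t_j(\theta)$ of an orthonormal basis of the scalar piecewise polynomials on $I_j$. Then $|X|^2\le C/\Delta$ and $\|P\,XX^{\mathsf T}\|\le C$. For a fixed bounded function $g$ and $0<\gamma\le1$, it follows that

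$$\Pr\big(\|(P_n-P)(gXX^{\mathsf T})\|>\gamma\big)\le C\Delta^{-1}e^{-c\gamma^2n\Delta}.$$

This is summable in $n$ when $\kappa$ is large.

Apply this, with small $\gamma$, to the finitely many coefficient functions in $(F\delta)^2$, $|Z\delta|^2$ and $\bar\theta(Z\delta)^{\mathsf T}$. By (12), almost surely, for all large $n$ and all $\delta\in\mathcal E_\Delta$,

$$\|\delta\|\le C\Big\{[P_n(F\delta)^2]^{1/2}+\big|P_n[\bar\theta(Z\delta)^{\mathsf T}]\big|\Big\},\qquad P_n|Z\delta|^2\le C\|\delta\|^2. \tag{13}$$

Fix an outcome for which (13) holds for all our boxes and the $\theta_i$ are dense in $U$. We also require that the empirical means of $\bar\theta\bar\theta^{\mathsf T}$ over the boxes and their overlaps converge to their expectations. Such outcomes have probability one, and the rest of part a) is deterministic.

**Step 4: Consistency.** First, the heights of an $\varepsilon$-fit differ from the true heights by at most $\varepsilon$, provided $2\varepsilon$ is smaller than all gaps between adjacent true heights. Indeed, the fitted curve then alternates at the feature times of $x_i\circ g_i$, and so has an interior maximum between the two neighbours of each peak, within $\varepsilon$ of that peak's height. The same holds for valleys, and these account for all its $k$ extrema.

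It suffices to show that every subsequence of fits has a further subsequence satisfying the bound in a). By the Arzelà–Ascoli theorem, we may assume that the fitted models converge in $C^7$. The inequalities defining $\mathcal M(2M)$ pass to the limit, so the limit is regular on $\Theta$.

Its height map satisfies $v(U)\subset w(\Theta)$, because the $\theta_i$ are dense and $\varepsilon_n\to0$. By Section 7.3, $v=w\circ T$ on $U$ for an invertible affine $T$ with $TU\subset\Theta$. Writing $w^{(n)}$ for the fitted height maps, we get

$$\max_{\theta_i\in U}|\phi_i-T\theta_i|\le2M\max_{\theta_i\in U}|w^{(n)}(\phi_i)-w^{(n)}(T\theta_i)|\to0 .$$

**Step 5: The rate.** Let $T_n$ be the affine least squares regression of $\phi_i$ on $\theta_i$ over $\theta_i\in Q$. Then $T_n\to T$. The residuals $Z_i=T_n^{-1}\phi_i-\theta_i$ tend to zero uniformly over $Q$ and satisfy

$$\sum_{\theta_i\in Q}\bar\theta_iZ_i^{\mathsf T}=0. \tag{14}$$

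Re-express the fitted model through $T_n$ as $\Psi_n=(\tilde\nu_n,\eta_n)$, so that its scores are $\theta_i+Z_i$. By (3), its limit $\Psi$ satisfies $\Psi(s_j(\theta))=\Xi(t_j(\theta))$. Differentiating shows that $\nabla s_j$ is a nonzero multiple of $\nabla t_j$ for $1\le j<p$. On the larger box we thus have $s_j=\sigma_j(t_j)$ for a diffeomorphism $\sigma_j$ with $\Psi\circ\sigma_j=\Xi$.

For large $n$, define $\sigma_{nj}$ near $\sigma_j$, on a neighbourhood of $I_j$, by the equation $u_j\cdot\eta_n\circ\sigma_{nj}=u_j\cdot\xi$. Put

$$\delta_j=\Psi_n\circ\sigma_{nj}-\Xi\quad(1\le j<p),\qquad \delta_0=(\Psi_n-\Xi)(0),\qquad\delta_p=(\Psi_n-\Xi)(1).$$

Then $\delta$ lies in $\mathcal E$, is bounded in $C^m$, and tends to zero in $C^2$. Let $\rho$ be the largest of $|\delta_0|$, $|\delta_p|$ and the $C^1(I_j)$ norms of the other $\delta_j$.

Write $t_{ij}=t_j(\theta_i)$. In the time scale $\sigma_{nj}$, the $i$th fitted curve is

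$$y_{\theta_i}+Z_i\cdot\xi+(1,\theta_i+Z_i)\cdot\delta_j .$$

Its slope at $t_{ij}$ is $O(|Z_i|+\rho)$, and its second derivative is bounded away from zero nearby. Its corresponding extreme value therefore differs from its value at $t_{ij}$ by $O(|Z_i|^2+\rho^2)$. Comparing heights, including those at the endpoints, gives uniformly in $i$

$$\xi(t_{ij})\cdot Z_i+\bar\theta_i\cdot\delta_j(t_{ij})=O(\varepsilon_n+|Z_i|^2+\rho^2),\qquad0\le j\le p .$$

By (G1), and since $Z_i\to0$, we have $|Z_i|=O(\varepsilon_n+\rho)$. Hence

$$Z_i=Z\delta(\theta_i)+O(\varepsilon_n+\rho^2),\qquad F\delta(\theta_i)=O(\varepsilon_n+\rho^2). \tag{15}$$

Approximate $\delta$ uniformly within $C\Delta^m$ by its piecewise Taylor polynomial in $\mathcal E_\Delta$. Then (13), (14) and (15) give

$$\|\delta\|\le C(\varepsilon_n+\Delta^m+\rho^2).$$

Taylor approximation on intervals of small length $\ell$, together with the equivalence of norms on polynomials, gives $\rho\le C(\ell^{-3/2}\|\delta\|+\ell^{m-1})$. Taking $\ell=\|\delta\|^{1/(m+1/2)}$ yields

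$$\rho^2\le C\|\delta\|^{(2m-2)/(m+1/2)}=o(\|\delta\|).$$

So $\|\delta\|=O(\varepsilon_n+\Delta^m)$. By (15) and the second inequality in (13),

$$\frac1n\sum_{\theta_i\in Q}|\phi_i-T_n\theta_i|^2=O\big((\varepsilon_n+\Delta^m)^2\big).$$

If two boxes have overlapping interiors, the empirical mean of $\bar\theta\bar\theta^{\mathsf T}$ over the overlap has a positive definite limit. Their maps $T_n$ therefore differ by $O(\varepsilon_n+\Delta^m)$. The boxes form a finite connected family, so one map serves for all of them. This proves a).

**Step 6: The lower bound.** As in Section 7.3, we may assume that $D\xi$ never vanishes. Fix a closed ball $Q\subset K$, and return to the labels $1,\dots,k$ for all interior extrema. By (2), $\Pr(\theta\in Q,\ t_j(\theta)\in I)\le C|I|$ for every interval $I$.

Call $i$ *isolated* if $\theta_i\in Q$ and each $t_j(\theta_i)$ is farther than $\gamma/n$ from every extremum of the other registered curves. The expected number of non-isolated $i$ with $\theta_i\in Q$ is at most $C\gamma n$. For small $\gamma$ and large $n$, the number $N$ of isolated indices is therefore at least $cn$, with probability at least $1-\alpha$.

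Since $p\ge3$, there is a unit vector $e$ orthogonal to $\xi(0)$ and $\xi(1)$. Put $\phi_i=\theta_i\pm\lambda n^{-m}e$ for isolated $i$, and $\phi_i=\theta_i$ otherwise.

For each isolated $i$ and each $j$, add to $\nu$ a smooth bump supported within $\gamma/(2n)$ of $t_j(\theta_i)$. Let it equal the constant $v_j(\theta_i)-v_j(\phi_i)$ within $\gamma/(4n)$ of that time. The bumps have disjoint supports. Their sum has $C^m$ norm $O(\lambda\gamma^{-m})$ and tends to zero in $C^2$. For small $\lambda$ and large $n$, the new model therefore lies in $\mathcal M(2M)$.

We have $|t_j(\phi_i)-t_j(\theta_i)|=O(n^{-m})$, so each shifted extremum lies where its bump is constant. The new model thus has heights exactly $v(\theta_i)$ at $\phi_i$ for every $i$, and gives a $0$-fit.

A vector of $N$ independent random signs has expected squared distance at least $N-p-1$ from any subspace of dimension at most $p+1$. So some choice of signs gives $L_n^2\ge\lambda^2n^{-2m}(N-p-1)/n$. This proves b). ∎

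### 7.5 Proof of Theorem 3

For almost every $\Xi\in\mathcal P_r^{p+1}$, the conclusion of Lemma 1 holds, $D\xi$ has no zero on $[0,1]$, and $\Xi$ has degree exactly $r$. Moreover, $\Xi:\mathbb C\to\mathbb C^{p+1}$ is a closed embedding. This is because a double point or a zero of the derivative imposes $p+1\ge4$ independent conditions on the coefficients, while involving at most two times.

Fix such a $\Xi$. By Sard's theorem, for almost every $\theta$ all zeros of $Dy_\theta$ in $[0,1]$ are simple and interior. Let $\Omega$ be the open semialgebraic set of such $\theta$ with at least $p-1$ zeros. Having the same heights is a semialgebraic relation on $\mathcal P_r$.

*Claim.* Let $\Psi=(\tilde\nu,\eta)\in\mathcal P_r^{p+1}$. Let $\Phi$ be a semialgebraic map on a nonempty open subset of $\Omega$, such that $z_{\Phi(\theta)}$ and $y_\theta$ have the same heights. Then $z_{\Phi(\theta)}=y_\theta$ on some nonempty open set.

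To prove this, shrink the set so that $\Phi$ and the extremum times $s_j$ of $z_{\Phi(\theta)}$ are analytic in $\theta$. Differentiating $v_j(\theta)=z_{\Phi(\theta)}(s_j)$ gives $\xi(t_j)=J^{\mathsf T}\eta(s_j)$, where $J$ is the Jacobian of $\Phi$. By (G1), after shrinking again, $\Phi$ is a diffeomorphism on a ball.

The functions $w_j=v_j\circ\Phi^{-1}$ have gradients $\eta(s_j)$. Their Hessians therefore have rank at most one, and the two end heights are affine. By Lemma 2, $\Phi$ is affine, and we re-express $\Psi$ so that $\Phi$ is the identity. Then $\Psi(s_j)=\Xi(t_j)$ for all $j$, endpoints included.

Since $t_1$ sweeps an interval, the irreducible algebraic curves $\Psi(\mathbb C)$ and $\Xi(\mathbb C)$ share infinitely many points, and so coincide. As $\Xi$ is a closed embedding, $\Psi=\Xi\circ\sigma$ for a nonconstant polynomial $\sigma$. The degree bound forces $\sigma$ to be affine. The endpoint equations and the injectivity of $\Xi$ give $\sigma(0)=0$ and $\sigma(1)=1$. Hence $\Psi=\Xi$, which proves the claim.

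*Part a).* Let $\mathcal B$ be a $p$-dimensional affine subspace other than the true one. Let $E_{\mathcal B}$ be the set of $\theta\in\Omega$ whose curves can be registered into $\mathcal B$. By semialgebraic selection and the claim, $E_{\mathcal B}$ has empty interior, and so has dimension at most $p-1$.

We now count dimensions in the manner of Sontag (2002). The semialgebraic set of all $(\mathcal B,\theta_1,\dots,\theta_n)$, with $\mathcal B$ not the true subspace and every $\theta_i\in E_{\mathcal B}$, has dimension at most $d+n(p-1)$. For $n>d$ this is less than $np$, so its projection to the scores is null.

Subspaces of smaller dimension are excluded too, since each lies in a $p$-dimensional subspace other than the true one.

Finally, apply the claim with $\Psi=\Xi$. It shows that the $\theta\in\Omega$ whose heights are shared by another score form a semialgebraic set with empty interior, hence a null set. So the registered curves are unique, and by Section 2.1 so are the warping functions.

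*Part b).* Consider a subspace together with $n$ of its curves, each having exactly $p-1$ critical points, all simple and interior. These objects form a manifold of dimension $d+np$. The heights define an analytic map from it into $\mathbb R^{n(p+1)}$.

Near almost every point this map has constant rank. Its fibre through such a point has dimension at least $d-n\ge1$. By (G1), the heights locally determine the curves once the subspace is fixed. The subspace must therefore vary along the fibre, and takes uncountably many values. Fubini's theorem gives the statement. ∎
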